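\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[]{A Modulus of Continuity for Honest Inference with High-Dimensional Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
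\keywords{honest confidence intervals, minimax rates, modulus of continuity, Neyman orthogonality, sparsity, irregular functionals, instrumental variables}

\begin{abstract}
We determine, up to a constant factor, the length of the shortest honest confidence interval for the average of a known function of several nuisance functions. Each of $k$ nuisance functions is a linear index in $p$ controls and has its own sparsity level. The remaining ones are unrestricted. We assume that the conditional density of the observables is bounded above and below, that this density and the averaged function are H\"older continuous in the indices, and that $n^{2k+2}\le p\le e^n$. The distribution of the controls is arbitrary, and the target need not be differentiable or identified. The answer is a modulus of continuity defined through a single observation, in which each sparsity level enters as a budget for hidden heterogeneity. The dual of the modulus supplies an estimator that attains it, though not in polynomial time.

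Within this class, the formula gives converses to the theory of orthogonal moments. Root-$n$ inference is possible throughout the range $s\log p=o(\sqrt n)$ if and only if a Neyman orthogonal score with quadratic remainder exists once the unrestricted components are mixed. It is possible with every $s_j\log p\gg\sqrt n$ only if the controls can be ignored. In an instrumental variables model with two sparse functions, the rate is governed by the smaller sparsity level, by the geometric mean, or by the larger, depending on the target and the first stage. Models with an additional structural parameter are covered up to constants in the budgets and a logarithm in one of them.
\end{abstract}

\maketitle

\section{Introduction}

Many parameters in program evaluation are averages, over the controls, of a known function of propensity scores, regressions and other nuisance functions. Belloni, Chernozhukov, Fern\'andez-Val and Hansen \cite{BCFH} showed how to make inference on such parameters when the number $p$ of controls exceeds the sample size $n$. Their inference is \emph{honest}, meaning valid uniformly over the model. It rests on two conditions. The moment function must be Neyman orthogonal, and each nuisance function must be well approximated by $s$ controls, where $s\log p$ is small relative to $\sqrt n$.

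These conditions are sufficient, and they leave open what is possible without them. Orthogonality might be a feature of one method, or it might be required by the problem. Researchers also meet targets with kinks, first stages that vanish for some groups, and nuisance functions that are much denser than others or have no credible model. Sharp results exist for several important parameters, but they have largely been obtained one functional at a time.

The \textit{first main contribution} of this paper is a formula for the minimax rate in a general class of such problems. Given controls $X$, the observables have density $q_{\nu(X)}$, where $\nu=(h_1,\dots,h_k,\xi)$. The function $h_j$ is an $s_j$-sparse linear index, with $s_1\le\dots\le s_k\le n$, and $\xi$ is unrestricted. The target is $\E\Psi(\nu(X))$ for a bounded nonconstant $\Psi$. Suppose that $q$ is bounded above and below, that $q$ and $\Psi$ are H\"older continuous in $h$, and that $n^{2k+2}\le p\le e^n$. Theorem \ref{thm:main} shows that the shortest interval that is honest over all distributions of $X$ has length of order
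\begin{equation}\label{eq:intro}
\frac1{\sqrt n}+\omega\Big(\frac1n,\frac{s_1\log p}{n},\dots,\frac{s_k\log p}{n}\Big).
\end{equation}
The modulus $\omega(t_0,\dots,t_k)$ involves neither $n$ nor $p$. It is the largest difference in the mean of $\Psi$ between two populations with two properties. Their observable distributions are within squared distance $t_0$. In each of them, revealing $(h_1,\dots,h_j)$ moves the observable distribution by at most $t_j$ in mean square. Thus $s$ unknown controls act like unobserved heterogeneity that carries $s\log p/n$ units of information per observation.

The \textit{second main contribution} is a converse to each condition of \cite{BCFH}, for every problem in this class. Root-$n$ inference is possible throughout the range $s\log p=o(\sqrt n)$ exactly when an orthogonal score with quadratic remainder exists in the model where $\xi$ is replaced by mixtures (Theorem \ref{thm:orth}). It is possible with $s_1\log p\gg\sqrt n$ only when a sample mean that ignores the controls is unbiased (Theorem \ref{thm:barrier}).

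We illustrate the formula with an instrumental variables model in which the conditional local average treatment effect is at least as sparse as the first stage. Short calculations give the sharp rates for three targets under three assumptions on the first stage. Besides $n^{-1/2}$, these rates include $s_1\log p/n$, $\sqrt{s_1s_2}\log p/n$, $s_2\log p/n$, and every power of $s_1\log p/n$ between $1/2$ and $1$.

The results have limits. The lower bound uses a least favorable distribution of the controls, so further restrictions on that distribution may permit faster rates. The estimator uses the sparsity bounds and enumerates sparse models. It establishes what is attainable and is not a practical algorithm.

\subsection*{Links to the literature}
Donoho and Liu \cite{DL} characterized minimax rates for linear functionals over convex models by a Hellinger modulus. Juditsky and Nemirovski \cite{JN} and Polyanskiy and Wu \cite{PW} explained this by convex duality. The latter paper covers averages over unrestricted unit-specific parameters, which is essentially our setting with $\xi$ alone. Sparse models are not convex, and the usual two-point modulus misses the term $s\log p/n$. Cai and Low \cite{CL} treat linear functionals over unions of convex sets in Gaussian noise. We know of no earlier formula that gives matching bounds for general nonlinear targets with sparse nuisance functions.

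For particular regular targets much is known. Cai and Guo \cite{CG} obtained the rate $n^{-1/2}+s\log p/n$ in linear regression. For treatment effects and related functionals, sparsity of one nuisance function can suffice \cite{AIW,BCNZ,WS}. The recent papers \cite{GYCF,Gu,HS} give sharp rates for the partially linear model with general learners. They allow approximation error, which we do not study. Optimality given only the errors of preliminary estimators is examined in \cite{BKW,JS}. Van der Vaart \cite{vdV} relates regular estimability to pathwise differentiability, and Arga\~naraz and Escanciano \cite{AE} characterize when orthogonal moments exist. Our converse starts from a rate alone and yields a score with a uniform quadratic remainder.

The proofs borrow several ideas. The second step of the estimator is defensive forecasting \cite{VTS}, run with the product update of \cite{CMS} and the averaging of gradient iterates used for expected variational inequalities \cite{EVI}. Its guarantee is a second-order form of multiaccuracy \cite{HKRR,NR}. Solving a minimax problem around a reference distribution parallels the decision-estimation coefficient \cite{FKQR}. The lower bound is a layered version of Wyner's soft covering \cite{Wyner}, and it hides $\xi$ as in Robins and Ritov \cite{RR}.

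\subsection*{Plan of the Paper}
Section 2 defines the model and the modulus. Section 3 constructs the estimator, and Section 4 states the main results. Section 5 adds structural parameters. Section 6 contains the application. Notation and all proofs are in the appendices.

\section{The Setting and Target Parameters}

\subsection{Observables and Nuisance Functions}
We observe $n$ i.i.d.\ copies of $(X,O)$. The vector $X\in[-1,1]^p$ holds the controls, including any transformations of raw variables. The element $O\in\mathcal O$ holds everything else, such as the instrument, the treatment and the outcome. Fix a probability measure $\pi$ on $\mathcal O$ for which $L^2(\pi)$ is separable, and write $\|\cdot\|$ and $\ip\cdot\cdot$ for its norm and inner product. For a constant $B\ge1$, let $\mQ$ be the set of probability densities $q$ with $1/B\le q\le B$.

A \emph{state} is a point $\nu=(h,\xi)$ of $V=H_1\times\dots\times H_k\times\Xi$. A \emph{problem} is a known measurable map $\nu\mapsto(q_\nu,\Psi(\nu))$ from $V$ to $L^2(\pi)\times[-1,1]$.

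\begin{assumption}[The Problem]\label{as:prob}
(i) We have $k\ge1$, each $H_j\subset[-1,1]$ is nonempty and closed, and $\Xi$ is a nonempty measurable space. (ii) Each $q_\nu$ belongs to $\mQ$. (iii) For some $\eta\in(0,1]$ and all $h,h',\xi$,
$$\|q_{h,\xi}-q_{h',\xi}\|+|\Psi(h,\xi)-\Psi(h',\xi)|\le B|h-h'|_\infty^\eta .$$
(iv) The function $\Psi$ is not constant.
\end{assumption}

A data-generating process (d.g.p.) $P$ consists of a distribution for $X$ and a measurable state function $\nu(x)=(h_1(x),\dots,h_k(x),\xi(x))\in V$. We require, almost surely,
\begin{equation}\label{eq:sparse}
h_j(X)=X'\beta_j,\qquad |\beta_j|_0\le s_j,\qquad|\beta_j|_\infty\le p,\qquad j=1,\dots,k.
\end{equation}
Given $X=x$, the density of $O$ is $q_{\nu(x)}$. Link functions are absorbed into $q$. Neither $\xi(\cdot)$ nor the distribution of $X$ is restricted. The target is
$$\theta_P=\E_P\Psi(\nu(X)).$$
We study the half-length of the shortest honest fixed-length interval of level $1-\delta$:
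$$R_n(\delta)=\inf\Big\{r:\ \sup_P\Pr_P(|\hat\theta-\theta_P|>r)\le\delta\text{ for some estimator }\hat\theta\Big\}.$$
Random lengths do not help in the worst case. If an interval covers with probability $1-\delta/2$ and has length at most $2r$ with probability $1-\delta/2$, for every $P$, then its midpoint shows that $R_n(\delta)\le r$.

\begin{assumption}[Dimensions]\label{as:dim}
$1\le s_1\le\dots\le s_k\le n$, $\ n^{2k+2}\le p\le e^n$, and $1/p\le\delta\le1/10$.
\end{assumption}

The \emph{budgets} $t=(t_0,\dots,t_k)$ are
\begin{equation}\label{eq:t}
t_0=\frac{\log(1/\delta)}n,\qquad t_j=\frac{s_j\log p}{n},\quad j=1,\dots,k.
\end{equation}

\subsection{The Modulus}

\begin{definition}[\textbf{Configurations and the Modulus}]\label{def:mod}
A configuration is a random triple $(U,\nu^+,\nu^-)$ with finitely many values, where $U$ is a label and $\nu^\pm=(h^\pm,\xi^\pm)\in V$. For $j=0,\dots,k$ put
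$$\bar q_j^{\,\pm}=\E[q_{\nu^\pm}\mid U,h_1^\pm,\dots,h_j^\pm].$$
The gap of the configuration is $\Delta=\E\Psi(\nu^+)-\E\Psi(\nu^-)$, and its costs are
$$d_0=\E\|\bar q_0^{\,+}-\bar q_0^{\,-}\|^2,\qquad d_j=\max_\pm\E\|\bar q_j^{\,\pm}-\bar q_0^{\,\pm}\|^2,\quad j\ge1.$$
The modulus is $\omega(t)=\sup\{\Delta:\ d_j\le t_j\text{ for }j=0,\dots,k\}$.
\end{definition}

The label $U$ stands for observed strata, and the variation of $\nu^\pm$ within a stratum is hidden. Since densities lie in $\mQ$, the quantity $\E\|\bar q_j^{\,\pm}-\bar q_0^{\,\pm}\|^2$ is within constant factors of the mutual information between $O$ and $(h_1^\pm,\dots,h_j^\pm)$ given $U$.

Two configurations can be mixed after giving them disjoint labels. The gap of the mixture is the average gap, and its costs are at most the average costs. A constant configuration with $\nu^+=\nu^-$ has zero gap and zero costs. Hence $\omega$ is nondecreasing and concave, takes values in $[0,2]$, and satisfies
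\begin{equation}\label{eq:scale}
\omega(at)\le a\,\omega(t)\quad\text{for all }a\ge1.
\end{equation}

\begin{example}[\textbf{A Mean Potential Outcome}]
Let $O=(Z,Y)\in\{0,1\}^2$, let $\pi$ be uniform, and let $\Psi$ be the mean of $Y$ given $Z=1$. If $h_1$ determines either the propensity score or this mean, then
$$\E[\Psi\mid U,h_1]=G(\bar q_1),\qquad G(q)=q(1,1)/\{q(1,0)+q(1,1)\}.$$
A Taylor expansion around $\bar q_0$ gives $\omega(t)\lesssim\sqrt{t_0}+t_1$. This is the familiar dependence on the sparser of the two nuisance functions.
\end{example}

\section{Estimation}\label{sec:est}

The estimator has three steps.

\textbf{1)} Derive from the modulus a score $\psi_v$ for each conjectured density $v$ of $O$.

\textbf{2)} On half of the sample, choose conjectures $v(x)$ under which these scores have small average bias.

\textbf{3)} Average the scores on the other half.

Section \ref{sec:general} needs the construction for two problems $(q^+,\Psi^+)$ and $(q^-,\Psi^-)$ on $V$, so we present it in that form. Both satisfy Assumption \ref{as:prob}(i)--(iii). A configuration now uses $(q^+,\Psi^+)$ for $\nu^+$ and $(q^-,\Psi^-)$ for $\nu^-$. The inputs are a positive vector $t$ and numbers $\alpha\ge0$ and $b\in\R$ such that
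\begin{equation}\label{eq:input}
\alpha\Delta\le b+\sum_{j=0}^k d_j/t_j\quad\text{for every configuration.}
\end{equation}
When the two problems coincide, \eqref{eq:scale} shows that \eqref{eq:input} holds with
\begin{equation}\label{eq:choice}
\alpha=1/\varrho,\qquad b=1,\qquad \varrho=\sqrt{t_0}+\omega(t).
\end{equation}

\subsection{First Step: Scores from Duality}
Let $\mG=\{g\in L^2(\pi):|g|\le B\}$.

\begin{lemma}[\textbf{Existence of Scores}]\label{lem:score}
Suppose \eqref{eq:input} holds. For every $v\in\mQ$ there are $a_v\in\R$, $g_{v0}\in\mG$, and maps $g_{vj}^\pm:H_1\times\dots\times H_j\to\mG$, $j=1,\dots,k$, such that the score $\psi_v=a_v+2g_{v0}/t_0$ satisfies
\begin{equation}\label{eq:cert}
\pm\big\{\alpha\Psi^\pm(\nu)-\ip{\psi_v}{q_\nu^\pm}\big\}\le\frac b2-\frac{\|g_{v0}\|^2}{2t_0}+\sum_{j=1}^k\frac{2\ip{g_{vj}^\pm}{q_\nu^\pm-v}-\|g_{vj}^\pm\|^2}{t_j}
\end{equation}
for both signs and all $\nu=(h,\xi)$. Here $g_{vj}^\pm$ is evaluated at $(h_1,\dots,h_j)$.
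\end{lemma}

Inequality \eqref{eq:cert} takes the place of an influence function expansion. It bounds the bias by correlations between the error $q_\nu-v$ and test functions. The $j$th test function depends only on the $j$ sparsest indices, so few versions of it need to be checked.

\subsection{Second Step: Choosing the Conjectured Densities}
Put $e_n=(Bn)^{-1/\eta}/3$, and fix a finite $e_n$-net $\bar H_j\subset H_j$. Consider all $\beta$ with at most $s_j$ nonzero entries, each in $(e_n/p)\mathbb Z\cap[-p,p]$. Each defines a \emph{candidate} $\bar h_j(x)$, namely the point of $\bar H_j$ nearest to $x'\beta$, with ties broken downward. There are at most $(3p^3/e_n)^{s_j}$ candidates. Every $h_j$ obeying \eqref{eq:sparse} is almost surely within $3e_n$ of one of them.

Enumerate a countable dense set $\mQ_0\subset\mQ$. For each sign, each $j$, and each list of candidates $\bar h_1,\dots,\bar h_j$, form the \emph{test}
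$$(x,v)\longmapsto g_{vj}^\pm(\bar h_1(x),\dots,\bar h_j(x)),\qquad v\in\mQ_0.$$
Only countably many elements of $\mG$ are used, and we fix versions bounded by $B$ everywhere. Denote the tests by $f_i(x,v)$. Each pair of a sign and an index $j$ receives total weight $1/(2k)$, shared equally among its tests. Call the weights $w_{i0}$. When $p\ge n\ge3$, a test with index $j$ satisfies
\begin{equation}\label{eq:weights}
\log(1/w_{i0})\lesssim s_j\log p.
\end{equation}

\begin{algorithm}[Conjectured Densities]\label{alg}
Let $N=\lfloor n/2\rfloor$ and $\lambda=1/(32B)$. For $r=1,\dots,N$ do the following.

(1) Put $F_r(x,v)=\sum_iw_{i,r-1}f_i(x,v)/\sum_iw_{i,r-1}$. For each $x$, start from the constant density $u_1=1$. For $l=1,\dots,N^2$, let $v_{rl}(x)$ be the first element of $\mQ_0$ within $1/N$ of $u_l$, and let $u_{l+1}$ be the projection of $u_l+F_r(x,v_{rl}(x))/N$ on $\mQ$.

(2) With $v_l=v_{rl}(X_r)$, set $w_{ir}=w_{i,r-1}(1+\lambda z_{ir})$, where
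$$z_{ir}=\frac1{N^2}\sum_{l=1}^{N^2}\big\{f_i(X_r,v_l)(O_r)-\ip{f_i(X_r,v_l)}{v_l}\big\}.$$
\end{algorithm}

The functions $v_{rl}$ need not estimate the conditional density consistently. With $\xi$ unrestricted, that is generally impossible.

\subsection{Third Step: Averaging the Scores}
Define
$$\hat\psi(x,o)=N^{-3}\sum_{r,l}\psi_{v_{rl}(x)}(o).$$
Given $K\ge1$, let $J$ be the smallest odd integer with $J\ge16Knt_0$. From the last $n-N$ observations form $J$ disjoint blocks of size $\lfloor(n-N)/J\rfloor$. Let $\hat M$ be the median of the block means of $\hat\psi$. For a single problem, we use \eqref{eq:choice} and $K=2$ and report $\hat\theta=\varrho\hat M$.

\begin{proposition}[\textbf{Finite-Sample Guarantee}]\label{prop:key}
Let $p\ge n\ge3$ and $1\le s_1\le\dots\le s_k\le n$. Let $t_1,\dots,t_k$ be as in \eqref{eq:t}, and let $t_0$ be any number with $1/n\le t_0\le\min\{2t_1,1/(100K)\}$. Suppose \eqref{eq:input} holds with $\alpha\le t_0^{-1/2}$. Let $P$ be a d.g.p.\ of a problem $(q,\Psi)$ that satisfies Assumption \ref{as:prob}(i)--(ii) and, for one of the signs,
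$$\sup_\nu\big\{\|q_\nu-q_\nu^\pm\|+|\Psi(\nu)-\Psi^\pm(\nu)|\big\}\le1/n.$$
Then, for that sign and with probability at least $1-e^{-Knt_0}$,
$$\pm(\alpha\theta_P-\hat M)\le b/2+C_1.$$
The constant $C_1$ depends only on $k$, $B$, $\eta$ and $K$.
\end{proposition}

\section{Theory: Minimax Rates and the Necessity of Orthogonality}\label{sec:theory}

\begin{theorem}[\textbf{The Minimax Rate}]\label{thm:main}
Under Assumptions \ref{as:prob} and \ref{as:dim}, there are positive constants $c$, $C$ and $n_0$, depending only on the problem, such that for $n\ge n_0$ and $t$ in \eqref{eq:t},
$$c\,\{\sqrt{t_0}+\omega(t)\}\ \le\ R_n(\delta)\ \le\ C\,\{\sqrt{t_0}+\omega(t)\}.$$
The constant $C$ depends only on $k$, $B$ and $\eta$. For the upper bound, $p\ge n^{2k+2}$ may be weakened to $p\ge n$.
\end{theorem}

\begin{remark}[Other learners and many outcomes]
The upper bound uses sparsity only to count candidates. It therefore holds for any function classes whose sup-norm entropy at scale $e_n$ is at most a constant times $s_j\log p$. Suppose next that each of $m$ outcomes, such as the indicators $1(Y\le u)$ on a grid, follows a model of this kind. Applying the upper bound at level $\delta/m\ge1/p$ gives a simultaneous band. We make no claim that this band is optimal.
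\end{remark}

For the rest of this section $\delta$ is fixed, and all sequences obey Assumption \ref{as:dim}. A \emph{mixed state} is a pair $\bar\nu=(h,\mu)$, where $\mu$ is a finitely supported distribution on $\Xi$. We define $q_{\bar\nu}$ and $\Psi(\bar\nu)$ by averaging over $\xi\sim\mu$. If all nuisance functions are sparse, $\Xi$ is a single point and mixed states are just states.

\begin{definition}[\textbf{Orthogonal Scores with Quadratic Remainder}]\label{def:orth}
A problem has orthogonal scores if there are $C<\infty$ and functions $\phi_{\bar\nu}\in L^2(\pi)$ such that, for all mixed states $\bar\nu$ and $\bar\nu'$,
$$\|\phi_{\bar\nu}\|\le C,\qquad|\ip{\phi_{\bar\nu}}{q_{\bar\nu'}}-\Psi(\bar\nu')|\le C\|q_{\bar\nu'}-q_{\bar\nu}\|^2.$$
\end{definition}

Under this definition, the moment function $\phi_{\bar\nu(X)}(O)-\theta$ has mean zero at the truth, and an error in the nuisance functions has only a second-order effect on its mean. This is the property that orthogonality and smoothness deliver in \cite[Section 5]{BCFH}.

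\begin{theorem}[\textbf{Orthogonality Is Necessary and Sufficient}]\label{thm:orth}
Let Assumption \ref{as:prob} hold, and let $s_1=\dots=s_k=s$. The following are equivalent.
\begin{itemize}
\item[(a)] $R_n(\delta)=O(n^{-1/2})$ along every sequence with $s\log p=o(\sqrt n)$.
\item[(b)] The problem has orthogonal scores.
\item[(c)] $R_n(\delta)=O(n^{-1/2}+s\log p/n)$ along every sequence.
\end{itemize}
\end{theorem}

\begin{theorem}[\textbf{The Root-$n$ Sparsity Barrier}]\label{thm:barrier}
Let Assumption \ref{as:prob} hold. Suppose $R_n(\delta)=O(n^{-1/2})$ along some sequence with $s_1\log p/\sqrt n\to\infty$. Then a single $\phi\in L^2(\pi)$ satisfies $\ip\phi{q_\nu}=\Psi(\nu)$ for all $\nu\in V$. Consequently, the sample mean of $\phi(O)$ is unbiased and root-$n$ consistent without any sparsity.
\end{theorem}

\begin{remark}[Higher-order orthogonality]
Scores that are orthogonal to higher order can tolerate denser nuisance functions under additional conditions on the controls \cite{MSZ}. In our class, Theorem \ref{thm:barrier} shows that some such condition is indispensable. Without one, a large error on a stratum of probability $t_1$ is as hard to detect as an error of size $\sqrt{t_1}$ everywhere.
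\end{remark}

\begin{corollary}[\textbf{Algebraic Problems Have Power Rates}]\label{cor:alg}
Let Assumption \ref{as:prob} hold. Suppose $\mathcal O$ is finite, and $V$ and the map $\nu\mapsto(q_\nu,\Psi(\nu))$ are semialgebraic. If $s_j\log p\asymp n^{a_j}$ with rational $a_j\in(0,1]$, then $R_n(\delta)\asymp n^{-\rho}$ for a rational $\rho\in[0,1/2]$.
\end{corollary}

\section{General Theory: Models with a Structural Parameter}\label{sec:general}

Structural models often contain coefficients that do not vary with the controls. Let $\Gamma\subset[-1,1]^{k_0}$ be nonempty, with $k_0$ fixed, and let each $\gamma\in\Gamma$ define a problem $(q^\gamma,\Psi^\gamma)$ on $V$. A d.g.p.\ now includes an unknown $\gamma$, and $R_n(\delta)$ refers to the enlarged model. Taking $\Psi^\gamma\equiv\gamma_1$ makes a coefficient the target, as in a partially linear logit model.

\begin{assumption}[Structural Parameter]\label{as:str}
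Each $(q^\gamma,\Psi^\gamma)$ satisfies Assumption \ref{as:prob}(i)--(iii) with the same $B$ and $\eta$. For all $\gamma,\gamma',\nu$,
$$\|q_\nu^\gamma-q_\nu^{\gamma'}\|+|\Psi^\gamma(\nu)-\Psi^{\gamma'}(\nu)|\le B|\gamma-\gamma'|_\infty^\eta.$$
\end{assumption}

Let $\bar\omega(t)$ be the supremum of the gap over all $\gamma^+,\gamma^-\in\Gamma$ and all configurations for this pair of problems with costs at most $t$. Different strata must share $\gamma^\pm$, so $\bar\omega$ need not be concave.

\begin{theorem}[\textbf{Rates with a Structural Parameter}]\label{thm:str}
Let Assumptions \ref{as:dim} and \ref{as:str} hold. Let $t'$ equal $t$ in \eqref{eq:t}, except that $t_0'=\log(n/\delta)/n$. There are positive constants $c$, $C$ and $n_0$, depending only on $k$, $k_0$, $B$ and $\eta$, such that for $n\ge n_0$,
$$\tfrac12\bar\omega(ct)\ \le\ R_n(\delta)\ \le\ C\big\{\sqrt{t_0'}+\bar\omega(Ct')\big\}.$$
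\end{theorem}

These bounds are less tight than those of Theorem \ref{thm:main}. The constants stay inside the modulus. The upper bound also has an additive term and pays $\log n$ in the first budget for searching over $\Gamma$.

\section{Application: Heterogeneous Effects with an Instrument}\label{sec:app}

Let $O=(Z,D,Y)\in\{0,1\}^3$ consist of an instrument, a treatment and an outcome, and let $\pi$ be uniform. Write $\tilde z=2z-1$, and define $\tilde d$ and $\tilde y$ in the same way. Consider
$$q_{\tau,\kappa,\xi}(z,d,y)=1+\kappa\,\tilde z\tilde d+\kappa\tau\,\tilde z\tilde y+\xi(d,y),$$
where $|\tau|\le1$, $|\kappa|\le1/4$, and $\xi$ is any function with $\pi$-mean zero and $|\xi|\le1/4$. The instrument is randomized with probability $1/2$. The first stage is $\kappa(X)$, and the intention-to-treat effect is $\kappa(X)\tau(X)$. Under the usual conditions within each stratum, $\tau(X)$ is the conditional local average treatment effect.

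Take $h_1=\tau$ and $h_2=\kappa$, so that $s_1\le s_2$. We compare three ranges for the first stage:
$$\text{(M) }\ \tfrac18\le\kappa\le\tfrac14,\qquad\text{(S) }\ \tfrac18\le|\kappa|\le\tfrac14,\qquad\text{(W) }\ 0\le\kappa\le\tfrac14.$$
In (M) the instrument is strong and monotone. In (S) its sign may vary with the controls, as Assumption 4.1(iii) of \cite{BCFH} permits. In (W) it is monotone but may be weak. The targets are the mean effect, its absolute moments, and $\E[\kappa\tau^2]$. Under monotonicity, $\E[\kappa\tau^2]/\E\kappa$ is the second moment of $\tau(X)$ among compliers. Assumption \ref{as:prob} holds with $B=5$ and $\eta=1$.

\begin{theorem}[\textbf{Sharp Rates with an Instrument}]\label{thm:iv}
Fix $\delta$, and let Assumption \ref{as:dim} hold with $k=2$ and $t_2\le1$. For large $n$, $R_n(\delta)$ is of the order of $n^{-1/2}$ plus the entry in the following table, where $t_j=s_j\log p/n$.
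$$\begin{array}{l|ccc}
\text{Target}&\text{(M)}&\text{(S)}&\text{(W)}\\ \hline
\E\tau(X)&t_1&t_2&1\\[2pt]
\E|\tau(X)|^r,\ 1\le r\le2&t_1^{r/2}&t_1^{r/2}+t_2&1\\[2pt]
\E[\kappa(X)\tau(X)^2]&t_1&\sqrt{t_1t_2}&\sqrt{t_1}
\end{array}$$
\end{theorem}

Under (M), the sparsity of the first stage plays no role. Under (S), it determines the rate for the mean effect, and the product of the two estimation rates is minimax for the third target. For $\E|\tau|^r$ under (M), root-$n$ inference is possible exactly when $s_1\log p=O(n^{1-1/r})$. Thus every threshold exponent in $(0,1/2]$ occurs.

\appendix

\section{Notation}
For a vector, $|\cdot|_0$ counts nonzero entries, $|\cdot|_\infty$ is the largest absolute entry, and $|\cdot|$ is the Euclidean norm. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants $C$ may change from line to line, and they never depend on $n$, $p$, the $s_j$ or $P$. Inequalities between vectors are coordinatewise. Total variation, Kullback--Leibler and chi-square divergences are denoted by TV, KL and $\chi^2$. We use the inequalities
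\begin{equation}\label{eq:div}
\mathrm{KL}\le\chi^2,\qquad\mathrm{TV}\le\tfrac12\sqrt{\chi^2},\qquad1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}};
\end{equation}
see \cite[Section 2.4]{Tsy}.

\section{Key Tools I: Duality and Forecasting}

\subsection{Proof of Lemma \ref{lem:score}}
We use Fan's minimax theorem \cite{Fan}. If $\mathcal X$ is a compact convex subset of a Hausdorff topological vector space, $\mathcal Y$ is convex, and $F$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

Fix $v$. Let $g$ collect $g_0$ and all values $g_j^\pm(h_1,\dots,h_j)$. It ranges over a product of copies of $\mG$, which is convex and compact in the product of the weak topologies. Let $S^\pm(\nu)$ denote the sum over $j$ in \eqref{eq:cert}, and put
$$A^\pm(\nu)=\alpha\Psi^\pm(\nu)-2\ip{g_0}{q_\nu^\pm}/t_0\mp S^\pm(\nu).$$
For a pair of finitely supported distributions of $\nu^+$ and $\nu^-$, define
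$$F=\E A^+(\nu^+)-\E A^-(\nu^-)+\|g_0\|^2/t_0.$$
This function is affine in the pair of distributions. It depends on finitely many coordinates of $g$, and it is convex and weakly lower semicontinuous in them.

View the pair as a configuration with constant $U$. Then $F$ is minimized at $g_0=\bar q_0^{\,+}-\bar q_0^{\,-}$ and $g_j^\pm=\bar q_j^{\,\pm}-v$, all of which lie in $\mG$. Therefore
$$\min_gF=\alpha\Delta-\frac{d_0}{t_0}-\sum_{j=1}^k\sum_\pm\frac{\E\|\bar q_j^{\,\pm}-v\|^2}{t_j}\le b.$$
The inequality follows from \eqref{eq:input}, because $\E\|\bar q_j^{\,\pm}-v\|^2\ge\E\|\bar q_j^{\,\pm}-\bar q_0^{\,\pm}\|^2$. By Fan's theorem, one $g$ gives $F\le b$ for all pairs. Taking point masses, we obtain
$$\sup A^+-\inf A^-\le b-\|g_0\|^2/t_0.$$
Both $A^+$ and $A^-$ are bounded. The choice $a_v=(\sup A^++\inf A^-)/2$ gives \eqref{eq:cert}. \qed

\subsection{The Guarantee of Algorithm \ref{alg}}
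Write $q_x$ for the true conditional density. With the first $N$ observations held fixed, define
$$\A\varphi=N^{-3}\sum_{r,l}\int\varphi(x,o,v_{rl}(x))\,dP(x,o).$$

\begin{lemma}\label{lem:fore}
Suppose $q_X\in\mQ$ almost surely. For $\epsilon\in(0,1)$, with probability at least $1-\epsilon$, every test $f_i$ satisfies
$$\A\big\{2\ip{f_i}{q_x-v}-\tfrac12\|f_i\|^2\big\}\le\frac CN\log\frac2{w_{i0}\epsilon},$$
where $C$ depends only on $B$.
\end{lemma}

\begin{proof}
\textsc{Step 1} (Total weight). Fix $r$, $x$ and $q\in\mQ$, and abbreviate $F_l=F_r(x,v_{rl}(x))$. Since $\|F_l\|\le B$ and projection on $\mQ$ is nonexpansive,
$$\|u_{l+1}-q\|^2\le\|u_l-q\|^2-\tfrac2N\ip{F_l}{q-u_l}+B^2/N^2.$$
Sum over $l$, and use $\|u_1-q\|\le B$ and $\|v_{rl}(x)-u_l\|\le1/N$. This gives
$$N^{-2}\sum_l\ip{F_l}{q-v_{rl}(x)}\le2B^2/N.$$
Let $\E_r$ denote expectation given the first $r-1$ observations. Taking $q=q_x$ and integrating over $x$ yields $\E_r\sum_iw_{ir}\le(1+2\lambda B^2/N)\sum_iw_{i,r-1}$. The weights are positive because $|\lambda z_{ir}|\le1/16$. Hence $\E\sum_iw_{iN}\le e^B$.

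\textsc{Step 2} (Individual tests). Put $m_{ir}=\E_r(1+\lambda z_{ir})^{-1}$. The nonnegative variable $\sum_iw_{i0}\prod_r\{(1+\lambda z_{ir})m_{ir}\}^{-1}$ has mean one. Apply Markov's inequality to it and to $\sum_iw_{iN}$. With probability at least $1-\epsilon$, for all $i$,
$$\prod_r(1+\lambda z_{ir})\le\frac{2e^B}{w_{i0}\epsilon},\qquad\prod_r\frac1{(1+\lambda z_{ir})m_{ir}}\le\frac2{w_{i0}\epsilon}.$$
Multiplying these bounds gives $-\sum_r\log m_{ir}\le B+2\log\{2/(w_{i0}\epsilon)\}$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$,
$$-\log m_{ir}\ge1-m_{ir}\ge\lambda\E_rz_{ir}-2\lambda^2\E_rz_{ir}^2.$$
We have $\sum_r\E_rz_{ir}=N\A\ip{f_i}{q_x-v}$. Jensen's inequality, $q_x\le B$ and $\|v\|^2\le B$ give $\sum_r\E_rz_{ir}^2\le4BN\A\|f_i\|^2$. The claim follows because $8\lambda B=1/4$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}
The sign is fixed throughout.

\textsc{Step 1} (A pointwise bound). Choose candidates $\bar h_j$ within $3e_n$ of the true $h_j$. Abbreviate $g_0=g_{v0}$ and $g_j=g_{vj}^\pm(\bar h_1(x),\dots,\bar h_j(x))$. At the state $(\bar h(x),\xi(x))$, the values of $q^\pm$ and $\Psi^\pm$ are within $2/n$ of $q_x$ and $\Psi(\nu(x))$.

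Apply \eqref{eq:cert} at that state and substitute the true values. The constant $a_v$ is unaffected because densities integrate to one. All other changes are bounded by a constant, since $\alpha\le\sqrt n$ and $t_j\ge1/n$. Thus, for almost every $x$, every $v\in\mQ_0$ and every $o$,
\begin{equation}\label{eq:point}
\pm\psi_v(o)\ge\pm\alpha\Psi(\nu(x))-b/2-C+Y(x,o,v),
\end{equation}
where
$$Y=\frac{\|g_0\|^2}{2t_0}\pm\frac{2\{g_0(o)-\ip{g_0}{q_x}\}}{t_0}-\sum_{j=1}^k\frac{2\ip{g_j}{q_x-v}-\|g_j\|^2}{t_j}.$$

\textsc{Step 2} (Mean and variance). Put $\Sigma=\sum_{j=0}^k\A\|g_j\|^2/t_j$. Apply Lemma \ref{lem:fore} with $\epsilon=e^{-Knt_0}/2$. By \eqref{eq:weights} and $t_0\le2t_j$, its right side is at most $Ct_j$ for a test with index $j$. The middle term of $Y$ has conditional mean zero. On the event of the lemma, therefore,
$$\A Y\ge\Sigma/2-C.$$
Since $\|g_j\|\le B$, $\|q_x-v\|\le B$ and $q_x\le B$, we also have
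$$\A Y^2\le C\sum_{j=0}^k\A\|g_j\|^2/t_j^2\le C\Sigma/t_0.$$
Average \eqref{eq:point} over $v=v_{rl}(x)$. This gives $\pm\hat\psi\ge L$ for a function $L(x,o)$ that is determined by the first $N$ observations and satisfies
$$\int L\,dP\ge\pm\alpha\theta_P-b/2-C+\Sigma/2,\qquad\mathrm{Var}_P(L)\le C(1+\Sigma)/t_0.$$
The variance bound uses Jensen's inequality and $\alpha^2\le1/t_0$.

\textsc{Step 3} (The median). We have $J\le18Knt_0\le0.18n$, so each block contains at least $1/(72Kt_0)$ observations. By Chebyshev's inequality, a block mean of $L$ falls below $\int L\,dP-C\sqrt{1+\Sigma}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}\le e^{-Knt_0}/2$. The median is monotone and commutes with a change of sign. Hence, with probability at least $1-e^{-Knt_0}$,
$$\pm\hat M\ge\pm\alpha\theta_P-b/2-C+\Sigma/2-C\sqrt{1+\Sigma}.$$
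The sum of the last three terms is bounded below uniformly in $\Sigma\ge0$. \qed

\section{Key Tools II: Hiding a Configuration among the Controls}

\begin{lemma}\label{lem:hide}
Let two problems satisfy Assumption \ref{as:prob}(i)--(ii), and let Assumption \ref{as:dim} hold. Put $c_0=1/\{20B(k+1)\}$. Suppose a configuration has gap $\Delta>0$ and costs at most $c_0t$. If $n\ge n_0(k)$ and $r<\Delta/2$, no estimator satisfies $\Pr_P(|\hat\theta-\theta_P|>r)\le\delta$ for all d.g.p.'s of both problems.
\end{lemma}

\begin{proof}
\textsc{Step 1} (The controls). Put $m=\lfloor p^{1/(k+1)}\rfloor$. Then $m\ge n^2$ and $p^{1/(k+1)}\le m^2$. Let $b_j$ be the largest power of two not exceeding $s_j$, and let $\mathcal D_j$ partition $[0,1)$ into $b_j$ equal intervals. These partitions are nested.

Draw $U$ as in the configuration, with labels coded as points of $[-1,1]$. For each sign, independently given $U$, draw variables $T_a^\pm$ indexed by words $a\in\{1,\dots,m\}^j$, $j=1,\dots,k$, as follows. Given $U$ and the variables with shorter words, those of length $j$ are independent. The variable $T_a^\pm$ has the conditional distribution of $h_j^\pm$ given $U$ and
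$$(h_1^\pm,\dots,h_{j-1}^\pm)=(T^\pm_{a_1},T^\pm_{a_1a_2},\dots,T^\pm_{a_1\cdots a_{j-1}}).$$
Independently of all this, draw two independent uniform variables $S,S'$ on $[0,1)$. The controls are $U$, $S$, $S'$, and the products $T_a^\pm1(S\in I)$ for words of length $j$ and $I\in\mathcal D_j$. Their number is at most $3+2knm^k\le p$ for large $n$. Set the other controls to zero. The distribution of $X$ is the same for every d.g.p.\ below.

\textsc{Step 2} (The priors). Fix a sign and suppress it. For each $j$ and $I\in\mathcal D_j$, draw an independent uniform letter $\sigma_{jI}\in\{1,\dots,m\}$. Let $a(j,I)$ be the word formed by the letters of the intervals of $\mathcal D_1,\dots,\mathcal D_j$ that contain $I$. Set
$$h_j(X)=\sum_{I\in\mathcal D_j}T_{a(j,I)}1(S\in I).$$
This satisfies \eqref{eq:sparse}. For every choice of letters, $(U,h(X))$ has the distribution specified by the configuration and is independent of $(S,S')$.

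Let $\Phi(u,h,\cdot)$ be a step function that maps the uniform distribution to the conditional distribution of $\xi$ given $(U,h)=(u,h)$. Put $L=n^2m$, draw independent uniform shifts $\zeta_0,\dots,\zeta_{L-1}$ on $[0,1)$, and set
$$\xi(X)=\Phi\big(U,h(X),(LS'+\zeta_{\lfloor LS'\rfloor})\bmod1\big).$$
For every choice of shifts, the last argument is uniform and independent of $(U,h(X))$. Every d.g.p.\ in the prior with sign $\pm$ therefore has target exactly $\E\Psi^\pm(\nu^\pm)$.

\textsc{Step 3} (Removing the layers). Let $M$ be the distribution of the sample averaged over the prior. Let $M_j$ be the corresponding distribution when $O$ instead has conditional density $\bar q_j(U,h_1(X),\dots,h_j(X))$. Suppose the $n$ values $\lfloor LS_i'\rfloor$ are distinct. Averaging over the shifts then makes the $O_i$ conditionally independent with densities $\bar q_k$. Thus $\mathrm{TV}(M,M_k)\le n^2/L=1/m$.

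To compare $M_j$ with $M_{j-1}$, condition on the letters of levels below $j$. Then $M_{j-1}$ is a product measure. For an assignment $\sigma$ of the level-$j$ letters, let $\ell_\sigma=\bar q_j/\bar q_{j-1}$ be the likelihood ratio of one observation. Distinct children of a word are conditionally independent, and $\bar q_j$ has conditional mean $\bar q_{j-1}$. Under the product measure, it follows that
$$\E\,\ell_\sigma\ell_{\sigma'}=1+\frac{\chi_j}{b_j}\#\{I:\sigma_{jI}=\sigma'_{jI}\},\qquad\chi_j=\E\int\frac{(\bar q_j-\bar q_{j-1})^2}{\bar q_{j-1}}\,d\pi.$$
Martingale increments are orthogonal, so $\chi_j\le Bd_j$. Hence
$$n\chi_j/b_j\le2Bc_0\log p\le\tfrac14\log m.$$
Raise $\E\,\ell_\sigma\ell_{\sigma'}$ to the power $n$ and average over independent $\sigma$ and $\sigma'$. The conditional chi-square divergence between $M_j$ and $M_{j-1}$ satisfies
$$1+\chi^2\le\Big(1+\frac{e^{n\chi_j/b_j}}m\Big)^{b_j}\le\exp(m^{-1/4}),$$
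where we used $b_j\le n\le m^{1/2}$. By \eqref{eq:div} and convexity, $\mathrm{TV}(M_j,M_{j-1})\le m^{-1/8}$. Restoring the signs, we obtain $\mathrm{TV}(M^\pm,M_0^\pm)\le(k+1)m^{-1/8}$.

\textsc{Step 4} (Testing). Put $\varepsilon=Bc_0\le1/40$. The measures $M_0^\pm$ are products with the same distribution of $X$, so
$$\mathrm{KL}(M_0^+,M_0^-)\le nBd_0\le\varepsilon\log(1/\delta).$$
An estimator as in the statement would give a test between $M^+$ and $M^-$ with total error at most $2\delta$. By \eqref{eq:div}, this requires
$$2\delta+2(k+1)m^{-1/8}\ge\delta^\varepsilon/2.$$
Since $\delta\le1/10$, we have $2\delta<\delta^\varepsilon/4$. Since $\delta^\varepsilon\ge p^{-\varepsilon}\ge m^{-1/10}$, the second term is also below $\delta^\varepsilon/4$ for $n\ge n_0(k)$. This is a contradiction.
\end{proof}

\section{Proofs for Section \ref{sec:theory}}

\subsection{Proof of Theorem \ref{thm:main}}
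\textsc{Step 1} (Upper bound). If $t_0>1/200$, the estimator $0$ suffices. Otherwise apply Proposition \ref{prop:key} for both signs, with equal problems, $K=2$ and \eqref{eq:choice}. Its conditions hold because $1/n\le t_0\le t_1$ and $\varrho\ge\sqrt{t_0}$. With probability at least $1-2\delta^2\ge1-\delta$, we get $|\varrho\hat M-\theta_P|\le(1/2+C_1)\varrho$.

\textsc{Step 2} (Lower bound). Lemma \ref{lem:hide} and \eqref{eq:scale} give $R_n(\delta)\ge\omega(c_0t)/2\ge c_0\omega(t)/2$.

For the other term, choose states $\nu^0=(h^0,\xi^0)$ and $\nu^1=(h^1,\xi^1)$ with different values of $\Psi$. Let $X$ take the values $(h^i,i,0,\dots,0)$, $i=0,1$, with state $\nu^i$ at the $i$th value. Then $h_j(X)=X_j$, so \eqref{eq:sparse} holds. Give $i=1$ probability $1/2$ in one d.g.p.\ and $(1+\sqrt{t_0/40})/2$ in another, which is possible because $t_0\le1$. The targets differ by a fixed multiple of $\sqrt{t_0}$. The divergence KL of the second sample from the first is at most $\log(1/\delta)/40$. Every test therefore has total error at least $\delta^{1/40}/2>2\delta$, and $R_n(\delta)\gtrsim\sqrt{t_0}$. \qed

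\subsection{Proof of Theorems \ref{thm:orth} and \ref{thm:barrier}}
\textsc{Step 1} (Approximate scores). Take any positive $t$ with $t_0\le1$ and $t_1\le\dots\le t_k$, and fix a mixed state $\bar\nu$. Apply Lemma \ref{lem:score} with \eqref{eq:choice} at $v=q_{\bar\nu}$, and put $\phi=\varrho\psi_v$. Average \eqref{eq:cert} over $\xi$ and use $2\ip gu-\|g\|^2\le\|u\|^2$. For every mixed state $\bar\nu'$,
\begin{equation}\label{eq:approx}
|\ip\phi{q_{\bar\nu'}}-\Psi(\bar\nu')|\le\frac\varrho2-\frac{\varrho\|g_{v0}\|^2}{2t_0}+\frac{k\varrho}{t_1}\|q_{\bar\nu'}-q_{\bar\nu}\|^2.
\end{equation}
At $\bar\nu'=\bar\nu$ this gives $\|g_{v0}\|^2\le t_0$ and $|\ip\phi v|\le1+\varrho/2$. Now $\phi$ is a constant plus $2\varrho g_{v0}/t_0$. It follows that $\|\phi\|\le C\varrho/\sqrt{t_0}$, with $C$ depending only on $B$.

\textsc{Step 2} (Theorem \ref{thm:barrier}). By Theorem \ref{thm:main}, $\varrho=O(n^{-1/2})$ along the given sequence. The functions $\phi$ of Step 1 are then bounded in $L^2(\pi)$, while $\varrho\to0$ and $\varrho/t_1\to0$. By \eqref{eq:approx}, any weak limit point has the required property.

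\textsc{Step 3} ((a) implies (b)). Put $y_n=\sqrt n\,\omega(t_0,n^{-1/2},\dots,n^{-1/2})$, and suppose $y_n\to\infty$. Take $p=n^{2k+2}$ and $s=\lceil\sqrt{n/y_n}/\log p\rceil$. Then $s\log p=o(\sqrt n)$, yet \eqref{eq:scale} gives $\sqrt n\,\omega(t)\ge\sqrt{y_n}\to\infty$. By Theorem \ref{thm:main}, this contradicts (a).

Hence $y_n$ is bounded along a subsequence. Along it, apply Step 1 with $t_1=\dots=t_k=n^{-1/2}$. Then $\varrho\to0$, while $\|\phi\|$ and $\varrho/t_1$ are bounded uniformly in $\bar\nu$. For each $\bar\nu$, let $\phi_{\bar\nu}$ be a weak limit point. By \eqref{eq:approx}, these functions satisfy Definition \ref{def:orth}.

\textsc{Step 4} ((b) implies (c)). Given a configuration, let $\bar\nu^\pm$ consist of $h^\pm$ and the conditional distribution of $\xi^\pm$ given $(U,h^\pm)$. Then $q_{\bar\nu^\pm}=\bar q_k^{\,\pm}$ and $\E\Psi(\bar\nu^\pm)=\E\Psi(\nu^\pm)$. Given $U$, draw a copy $\bar\nu^0$ of $\bar\nu^+$ independently of $(\nu^+,\nu^-)$. Definition \ref{def:orth} yields
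$$\Delta\le\E\ip{\phi_{\bar\nu^0}}{\bar q_0^{\,+}-\bar q_0^{\,-}}+C\sum_\pm\E\|\bar q_k^{\,\pm}-q_{\bar\nu^0}\|^2\lesssim\sqrt{d_0}+d_0+d_k.$$
Theorem \ref{thm:main} now gives (c). That (c) implies (a) is immediate. \qed

\subsection{Proof of Corollary \ref{cor:alg}}
Gaps and costs depend only on the distribution of $U$ and the separate conditional distributions of $\nu^+$ and $\nu^-$. View each conditional distribution as a tree that branches on $h_1,\dots,h_k,\xi$ in turn. At a node of depth $i$, attach to each child its conditional means of $q_\nu$, of $\Psi$, and of $\|\bar q_j\|^2$ for $i<j\le k$. By Carath\'eodory's theorem, we can reweight the children so that at most $|\mathcal O|+k+2$ remain and the average of these vectors is unchanged.

Do this at every node, starting from the deepest. The gap is preserved. So are the costs, because $\E\|\bar q_j-\bar q_0\|^2=\E\|\bar q_j\|^2-\E\|\bar q_0\|^2$. The same argument reduces $U$ to at most $2k+3$ values.

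Thus $\omega$ is a supremum over a semialgebraic family of bounded dimension, and it is semialgebraic by the Tarski--Seidenberg theorem \cite{BCR}. Theorem \ref{thm:main} and \eqref{eq:scale} give
$$R_n(\delta)\asymp n^{-1/2}+\omega(n^{-1},n^{a_1-1},\dots,n^{a_k-1}).$$
The right side is a positive semialgebraic function of $n$. By Puiseux's theorem \cite{BCR}, it is asymptotic to a constant times a rational power. It lies between $n^{-1/2}$ and $3$. \qed

\section{Proofs for Sections \ref{sec:general} and \ref{sec:app}}

\subsection{Proof of Theorem \ref{thm:str}}
The lower bound is Lemma \ref{lem:hide}. For the upper bound, choose a $(Bn)^{-1/\eta}$-net $\bar\Gamma\subset\Gamma$ with at most $n^{K_0}$ points, where $K_0$ is a constant. Put $K=K_0+2$. We may assume $t_0'\le1/(100K)$, since otherwise the estimator $0$ suffices. Note that $t_0'\le2t_1$. With $C_1$ from Proposition \ref{prop:key}, put
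$$C_2=2(1+2C_1),\qquad\varrho=\sqrt{t_0'}+\bar\omega(C_2t').$$

\textsc{Step 1} (A statistic for each pair). Fix $\gamma^+,\gamma^-\in\bar\Gamma$. Consider the pairs $(d,y)$ for which some configuration has costs at most $d$ and gap at least $y$. They form a nonempty convex set, disjoint from the open convex set $\{d<C_2t',\ y>\varrho\}$. Separation gives $\alpha\ge0$ and $\mu\in[0,\infty)^{k+1}$, not both zero, such that every configuration satisfies
$$\alpha\Delta-\mu\cdot d\le\alpha\varrho-C_2\,\mu\cdot t'.$$
Normalize so that $\alpha\varrho+\mu\cdot t'=1$. Then $\mu_j\le1/t_j'$ and $\alpha\le(t_0')^{-1/2}$. Hence \eqref{eq:input} holds at $t'$ with $b=\alpha\varrho-C_2(1-\alpha\varrho)$. Construct $\hat M$ from these inputs, and index $\alpha$, $b$ and $\hat M$ by the ordered pair.

\textsc{Step 2} (Combining the pairs). Retain $\theta\in[-1,1]$ if some $\gamma\in\bar\Gamma$ satisfies, for all $\gamma'\in\bar\Gamma$,
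$$\alpha_{\gamma\gamma'}\theta-\hat M_{\gamma\gamma'}\le b_{\gamma\gamma'}/2+C_1,\qquad\hat M_{\gamma'\gamma}-\alpha_{\gamma'\gamma}\theta\le b_{\gamma'\gamma}/2+C_1.$$
Take $\gamma$ to be a net point nearest the truth. By Proposition \ref{prop:key}, $\theta_P$ is retained with probability at least $1-2n^{K_0}(\delta/n)^K\ge1-\delta$.

Suppose $\theta^+\ge\theta^-$ are retained through $\gamma^+$ and $\gamma^-$. Adding the two inequalities for the pair $(\gamma^+,\gamma^-)$ gives
$$0\le\alpha(\theta^+-\theta^-)\le b+2C_1\le C_2/2-C_2(1-\alpha\varrho).$$
Thus $\alpha\varrho\ge1/2$, and $\theta^+-\theta^-\le C_2\varrho$. The retained set is a finite union of closed intervals. Report its smallest point, or $0$ if it is empty. \qed

\subsection{Proof of Theorem \ref{thm:iv}}
By Theorem \ref{thm:main}, it suffices to bound $\omega(t)$.

\textsc{Step 1} (Preparation). Take a configuration with costs at most $t$. For either sign, let $z_j=(\kappa_j,y_j)$ be the conditional mean of $(\kappa,\kappa\tau)$ given $U,h_1,\dots,h_j$. Then $y_1=\kappa_1\tau$ and $\E[z_1\mid U]=z_0$. The functions $\tilde z\tilde d$ and $\tilde z\tilde y$ are orthonormal and orthogonal to $\xi$, so
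$$\E|z_0^+-z_0^-|^2\le t_0,\qquad\E|z_j-z_0|^2\le t_j.$$
Put $\Pi=\max_\pm\Pr(|\kappa_1^\pm|\le1/16)$. Under (M), $\Pi=0$. Under (S), $\Pi\le256t_2$, because $|\kappa|\ge1/8$ and $\E(\kappa-\kappa_1)^2\le t_2$. Under (W) we use $\Pi\le1$.

\textsc{Step 2} (Upper bounds). Let $\varphi$ be a smooth compactly supported function on $\R^2$ that equals $y/\kappa$ when $1/16\le|\kappa|\le1/4$ and $|y|\le|\kappa|$. For the first target take $G=\varphi$ and $r=2$. For the second take $G=|\varphi|^r$. In both cases $G$ is bounded and Lipschitz, and $\Psi=G(z_1)$ unless $|\kappa_1|<1/16$. A first-order expansion around $z_0$, or the Lipschitz bound when $r=1$, gives $|\E G(z_1)-\E G(z_0)|\lesssim t_1^{r/2}$. Therefore
$$\Delta\lesssim\sqrt{t_0}+t_1^{r/2}+\Pi,$$
which gives the first two rows.

For the third target, let $G$ be positively homogeneous of degree one, smooth away from the origin, and equal to $y^2/\kappa$ on $\{|y|\le|\kappa|\}$, with $G(0)=0$. Then $\E\Psi=\E\kappa_1\tau^2=\E G(z_1)$. Fix a smooth cutoff $\chi:\R^2\to[0,1]$ that vanishes near the origin and equals one outside the unit disc. For $\epsilon\le1/16$, the function $G_\epsilon(z)=\chi(z/\epsilon)G(z)$ has gradient bounded by $C$ and Hessian bounded by $C/\epsilon$. Also $|G-G_\epsilon|\le C\epsilon1(|z|\le\epsilon)$. Expanding $G_\epsilon$ as before gives
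$$\Delta\lesssim\sqrt{t_0}+t_1/\epsilon+\epsilon\Pi.$$
Take $16\epsilon$ equal to $1$ under (M), $\sqrt{t_1/t_2}$ under (S), and $\sqrt{t_1}$ under (W).

\textsc{Step 3} (Lower bounds). Set $\xi=0$. Every configuration below has $d_0=0$. Using one \emph{with weight $w$} means mixing it with a constant configuration, which multiplies its gap and costs by $w$.

First let $\tau^-=0$, and let $\tau^+$ be uniform on $\{-a,a\}$. Draw $\kappa$ independently from the same distribution on both sides, with mean $e$. The gaps for the second and third targets are $a^r$ and $ea^2$. The costs are $d_1=e^2a^2$ and $d_2=\mathrm{Var}(\kappa)+a^2\E\kappa^2$. We use three choices.
\begin{itemize}
\item Under (M) and (S), take $\kappa=1/4$ and $a=\sqrt{t_1}$. The gaps are $t_1^{r/2}$ and $t_1/4$.
\item Under (W), take $\kappa=\sqrt{t_1}/4$ and $a=1$. The third target has gap $\sqrt{t_1}/4$.
\item Under (S), take $\kappa\in\{-1/4,1/4\}$ with $e=\sqrt{t_1/t_2}/4$ and $a=1$, with weight $t_2$. The costs are at most $t_1$ and $t_2$, and the third target has gap $\sqrt{t_1t_2}/4$.
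\end{itemize}

Next let $\tau^+=1$ and $\tau^-=0$, so that the first two targets have gap one. Under (W), take $\kappa=0$, which costs nothing. Under (S), take $\kappa$ uniform on $\{-1/4,1/4\}$. Then $d_1=0$ and $d_2\le1$, and weight $t_2$ gives gap $t_2$.

It remains to treat the first target under (M). Let $(\tau^+,\kappa^+)$ equal $(1,1/8)$ or $(-1/2,1/4)$ with equal probabilities, and let $(\tau^-,\kappa^-)=(0,3/16)$. The gap is $1/4$ and the costs are at most one. Weight $t_1$ gives gap $t_1/4$. \qed

\end{document}
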